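\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,booktabs}
\usepackage[margin=1.0in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfk}{\mathbf{k}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\QED}{\hfill$\square$\medskip}
\begin{document}

\title{Entropy without Continuity:\\ An Ostrowski Theorem for the Positive Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine every nontrivial Archimedean ranking of finite measures of equal mass that respects three symmetries of the kind used by Knuth and Skilling: splitting an atom never lowers uncertainty, and comparisons survive both disjoint combination and rescaling.
Atom values may range over any subfield of the reals, and no continuity, measurability or concavity is assumed.
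Besides the Shannon and R\'enyi entropies, there are solutions built from ultrametric absolute values, from complex embeddings, and from second-order differential operators, the last including Fisher information.
There are no others.
The main step classifies the positive multiplicative functions on the positive numbers that obey a triangle inequality.
It extends Ostrowski's theorem on absolute values to a setting without subtraction.
\end{abstract}

\section{Introduction}

An axiom system is understood when all of its models are known.

Knuth and Skilling \cite{KS} proposed that inference should rest on order and elementary symmetry, and that continuity, which no finite experiment can test, should play no part.
They develop measure and probability on that basis.
Their entropy, however, is reached by differentiating a variational potential.
This leaves open what order and symmetry by themselves say about uncertainty.

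We answer that question for Archimedean rankings, those in which no difference is infinitesimal compared with another.
The symmetries allow exactly five explicit families (Theorem~1).
The familiar entropies lie among them, and the other members detect the arithmetic of the probabilities.
Some are already present for rational probabilities, where they are computable, so a finite or constructive outlook does not remove them.

The centre of the paper is Theorem~2, which finds every positive function $M$ with
\[
 M(xy)=M(x)M(y),\qquad M(x+y)\le M(x)+M(y)\qquad\text{for } x,y>0 .
\]
If the inequality held for arguments of either sign, $M$ would be an absolute value and Ostrowski's theorem \cite{Ostrowski} would apply.
Probabilities cannot be negative, and the weaker inequality has more solutions.
We show that either subtraction can be recovered, so that $M$ is a power of an absolute value times a power of $x$, or else $M$ is a power of $x$ times the exponential of a differential expression of order at most two.

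Section~\ref{Scene} supplies the ingredients and reviews earlier work.
Sections~\ref{Symmetries} and~\ref{Axioms} give the symmetries and axioms.
Section~\ref{Entropy} states the classification and reduces it to two functional inequalities, which are solved in the appendices.
Section~\ref{Variation} shows which further judgments recover the standard formulas.

\section{Setting the Scene}\label{Scene}

Fix a subfield $K$ of $\R$, such as $\Q$ or $\R$ itself, and let $K_+$ be its positive part.
A \textbf{\emph{measure}} is a finite nonempty unordered list $\bfm=(m_1,\dots,m_n)$ of atom values in $K_+$.
Its \textbf{\emph{mass}} is their sum, and a distribution is a measure of mass~1.
Combination $\bfm\sqcup\bfk$ concatenates lists, and $t\bfm$ multiplies every value by $t\in K_+$.

A function on $K_+$ is \emph{logarithmic} if $\ell(xy)=\ell(x)+\ell(y)$, and \emph{subadditive} if $h(x+y)\le h(x)+h(y)$.
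Multiplicative functions on $K_+$ always take values in $(0,\infty)$.
We use one elementary observation repeatedly.

\begin{itemize}
\item[(P)] A multiplicative $M$ that is bounded above, or bounded away from zero, on $K\cap[1,2]$ is a power $x^\beta$.
\end{itemize}
Indeed, put $M(2)=2^\beta$.
Then $M(x)/x^\beta$ is unchanged by doubling $x$, so it obeys a one-sided bound on the whole group $K_+$ and must equal~1.

\subsection{The Field-Theoretic Perspective}

An \textbf{\emph{absolute value}} on $K$ is a multiplicative map to $[0,\infty)$ that vanishes only at $0$ and obeys the triangle inequality for all arguments.
It is \emph{ultrametric} if $|x+y|_v\le\max(|x|_v,|y|_v)$, as the $p$-adic absolute values are, and \emph{trivial} if it equals 1 away from~0.
Two absolute values are equivalent if one is a positive power of the other.
Unadorned bars denote the usual modulus.
We need three classical facts \cite[Chapters 2 and 3]{Cassels}.

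\begin{itemize}
\item \emph{Artin's lemma.} If $N:K\to[0,\infty)$ is multiplicative, vanishes only at 0, and obeys $N(x+y)\le C\max(N(x),N(y))$, then a positive power of $N$ is an absolute value.
\item \emph{Ostrowski's theorem.} An absolute value that is not ultrametric is a positive power of $|\sigma x|$ for some field embedding $\sigma:K\to\C$.
\item \emph{Weak approximation.} Given two inequivalent nontrivial absolute values and $a,b\in K$, there are elements arbitrarily close to $a$ in the first and simultaneously to $b$ in the second.
\end{itemize}
The absolute value $|\sigma x|$ is equivalent to the usual one only when $\sigma$ is the inclusion.
For the exponent must be 1 on $\Q$, and $|\sigma x|=|x|$ with $|\sigma x+1|=|x+1|$ forces $\sigma x=x$.

A \textbf{\emph{derivation}} is an additive map $d:K\to\R$ with $d(xy)=x\,d(y)+y\,d(x)$.
We call an additive map $D:K\to\R$ a \textbf{\emph{diffusion}} if
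\begin{equation}
 \Gamma(x,y)=\tfrac12\big(D(xy)-xD(y)-yD(x)\big)
\end{equation}
is a derivation in each argument and $\Gamma(x):=\Gamma(x,x)\ge0$.
On a finitely generated field with transcendence basis $\theta_1,\dots,\theta_r$, the diffusions are precisely
\[
 D=\sum_{j,k}a_{jk}\,\partial_j\partial_k+\sum_j b_j\,\partial_j
\]
with real coefficients and $(a_{jk})$ positive semidefinite.
To see this, take $a_{jk}=\Gamma(\theta_j,\theta_k)$ and note that subtracting the second-order part leaves a derivation.
Derivations vanish on algebraic numbers, and hence so do $\Gamma$ and $D$.

Each diffusion defines
\begin{equation}\label{eq:lambda}
 \lambda_D(x)=\frac{\Gamma(x)}{x^2}-\frac{D(x)}{x},
\end{equation}
which is formally $-D\log x$.
It is logarithmic, because the cross terms $2\Gamma(x,y)/xy$ in its two parts cancel.
Two applications of Cauchy--Schwarz give
\[
 \frac{\Gamma(x+y)}{x+y}\le\frac{\big(\sqrt{\Gamma(x)}+\sqrt{\Gamma(y)}\,\big)^2}{x+y}\le\frac{\Gamma(x)}{x}+\frac{\Gamma(y)}{y},
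\]
so $x\lambda_D(x)$ is subadditive.

\subsection{Commentary}

Characterizations of the Shannon and R\'enyi entropies \cite{Shannon,Renyi} usually assume continuity, measurability or boundedness \cite{AD}.
The closest to ours in their axioms are Leinster's characterization of the Hill numbers \cite[Section 7.4]{Leinster}, which uses an ordinal grouping law together with continuity, and Gorban's study of smooth entropies up to monotone regrading \cite{Gorban}.
Recent complete classifications \cite{MPST,RHT} instead assume monotonicity under mixing or under stochastic maps.
For entropy this is much stronger than monotonicity under splitting atoms, and it makes the fair coin the most uncertain coin.
Our division into a multiplicative and a logarithmic case parallels Fritz's division into homomorphisms and derivations \cite{Fritz}.

Without regularity, the functional \emph{equations} of information theory have been solved in terms of arbitrary multiplicative and logarithmic functions \cite{JKT,ESS}.
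The difficulty is to decide which of those solutions respect order.
In the logarithmic case, Dar\'oczy and K\'atai \cite{DK} showed that nonnegative solutions are Shannon's on the rationals.
Dar\'oczy and Maksa \cite{DM} showed that they dominate Shannon's everywhere, and found the additional term $d(p)^2/(p(1-p))$; see also \cite{Lawrence}.
We need the full solution of that case as an ingredient, and prove it in Appendix~B.
The principal contribution is the multiplicative case in Appendix~A, for which we know of no earlier classification.

\section{Symmetries}\label{Symmetries}

We apply to uncertainty the symmetries that \cite{KS} applies to measure.

\emph{Fidelity} asks that quantification follow the underlying order.
Here that order is refinement: distinguishing two possibilities that were formerly lumped together cannot reduce uncertainty.

\emph{Combination} preserves order.
If one part of a system is replaced by a more uncertain part of the same mass, the whole becomes more uncertain.

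The \emph{direct product} preserves order.
It is enough to ask this for a product with one atom of value $t$, which is scaling by $t$, because a general product is a combination of scaled copies.

Scaling makes the ranking depend only on normalized distributions.
Combination then becomes Shannon's grouping property with its numerical content removed: increasing the uncertainty of a subsidiary choice increases the total uncertainty.

\section{Axioms}\label{Axioms}

A \textbf{\emph{ranking}} is a total preorder $\preceq$ on the measures of each given mass, with strict part $\prec$ and ties $\sim$.
Measures of different mass are never compared.
The symmetries become:

\medskip
\begin{tabular}{ll}
Axiom 0: & $(x+y)\preceq(x,y)$ for all $x,y\in K_+$, strictly for at least one pair.\\[3pt]
Axiom 1: & $\bfm\preceq\bfm'\iff\bfm\sqcup\bfk\preceq\bfm'\sqcup\bfk$.\\[3pt]
Axiom 2: & $\bfm\preceq\bfm'\iff t\bfm\preceq t\bfm'$.
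\end{tabular}
\medskip

\noindent We also require the ranking to be Archimedean:

\medskip
\begin{tabular}{ll}
Axiom 3: & If $\bfm\prec\bfm'$ and $\bfk,\bfk'$ have equal mass, then for some $n$\\
 & $(n\text{ copies of }\bfm)\sqcup\bfk\ \preceq\ (n\text{ copies of }\bfm')\sqcup\bfk'$.
\end{tabular}
\medskip

\noindent Axioms 1 and 3 hold for every potential of the form $H(\bfm)=\sum_i h(m_i)$, however irregular $h$ may be.
This is the form used in \cite{KS} for atoms that are treated alike.

\section{Entropy}\label{Entropy}

\noindent\textbf{Theorem 1.}
\emph{Let $K$ be any subfield of $\R$.
A ranking obeys Axioms 0--3 if and only if it is the ranking by $H(\bfm)=\sum_i h(m_i)$ for some $h$ in the following table.}

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Family} & $h(x)$ & \textbf{Parameters}\\ \midrule
power & $-x^\alpha$ & $\alpha>1$\\[2pt]
tilted power & $x^\beta\exp\lambda_D(x)$ & $\beta\le1$, $D$ a diffusion, $(\beta,D)\ne(1,0)$\\[2pt]
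ultrametric & $|x|_v\,x^{-\gamma}$ & $\gamma\ge0$, $|\cdot|_v$ ultrametric and nontrivial\\[2pt]
conjugate & $|\sigma x|^\alpha x^{-\gamma}$ & $\gamma\ge0$, $0<\alpha\le1+\gamma$, $\sigma:K\to\C$ not the inclusion\\[2pt]
Shannon--Fisher & $-c\,x\log x+\Gamma(x)/x$ & $c\ge0$, $\Gamma$ from a diffusion, $(c,\Gamma)\ne(0,0)$\\ \bottomrule
\end{tabular}
\end{center}

The R\'enyi rankings are the first row and the case $D=0$ of the second.
Shannon's ranking, which counts as R\'enyi order 1, is the case $\Gamma=0$ of the last.
The next four subsections prove the theorem.

\subsection{Existence}

Axioms 1 and 3 are automatic.
In the first four rows $\pm h$ is multiplicative, which gives Axiom~2.
In the last row $h(x)=x\ell(x)+D(x)$ with $\ell=-c\log+\lambda_D$ logarithmic.
Then $H(t\bfm)-tH(\bfm)$ depends only on $t$ and the mass, which again gives Axiom~2.

Each $h$ is subadditive.
This is clear for the first and last rows, and is checked in Section~A.1 for the others.
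It remains to see that no $h$ is additive.

A multiplicative function that is also additive is increasing, so equals $x$ by (P).
That is impossible in the power, ultrametric and conjugate rows.
In the other two rows, additivity on $\Q$ forces $\beta=1$ or $c=0$, and $\Gamma(x)/x$ must then be additive.
Since $\Gamma(x+1)=\Gamma(x)$ and $\Gamma(1)=0$, this gives $\Gamma=0$.
In the tilted row, $\lambda_D=0$ then gives $D=0$.
These are the excluded parameters.

\subsection{Combination}

Now take any ranking that obeys the axioms.
Regard a measure as the element $\sum_i[m_i]$ of the group ring $\Z[K_+]$, where $[x][y]=[xy]$.
Mass is a ring homomorphism onto $K$.
Its kernel $I$ consists of the differences $\bfm'-\bfm$ of measures of equal mass, and is generated as a group by the splittings $[x]+[y]-[x+y]$.

Declare $\bfm'-\bfm\ge0$ when $\bfm\preceq\bfm'$.
By Axiom~1 this is well defined and compatible with addition.
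After factoring out ties, $I$ becomes a nontrivial totally ordered group, which is Archimedean by Axiom~3.
H\"older's theorem \cite{Fuchs} says that such a group embeds in the ordered group $\R$, uniquely up to a positive factor.
So there is a homomorphism $H:I\to\R$ with
\[
 \bfm\preceq\bfm'\iff H(\bfm'-\bfm)\ge0 .
\]
It is determined by $J(x,y)=H([x]+[y]-[x+y])$, which is nonnegative and not identically zero.
Writing $\Delta h(x,y)=h(x)+h(y)-h(x+y)$, we must show that $J$ is a positive multiple of $\Delta h$ for a listed~$h$.

\subsection{Direct Product}

By Axiom~2, $w\mapsto H([t]w)$ represents the same order on $I$.
Uniqueness in H\"older's theorem gives
\begin{equation}\label{eq:mult}
 H([t]w)=M(t)H(w)
\end{equation}
for a positive \textbf{\emph{multiplier}} $M$, which is necessarily multiplicative.
Evaluating $H$ on the product of two splittings in both possible ways gives
\begin{equation}
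 \Delta M(s,t)\,J(x,y)=\Delta M(x,y)\,J(s,t).
\end{equation}

If $M$ is not additive, it follows that $J=\kappa\,\Delta M$ with $\kappa\ne0$.
For $\kappa<0$, $M$ is superadditive and hence increasing, so (P) gives the power family.
For $\kappa>0$, $M$ is subadditive, and the multiplier theorem (Appendix~A) gives the tilted, ultrametric and conjugate families.

\subsection{Additive Multiplier}

If $M$ is additive then $M(t)=t$.
We claim that $J=\Delta\phi$ for some $\phi(x)=x\ell(x)$ with $\ell$ logarithmic.
This fact goes back to Jessen, Karpf and Thorup \cite{JKT}, and can be proved as follows.

Form the ring $\Z[K_+]\oplus\R\epsilon$ with $\epsilon^2=0$ and $[x]\epsilon=x\epsilon$.
By (\ref{eq:mult}), the elements $w-H(w)\epsilon$ with $w\in I$ form an ideal.
The quotient $E$ contains $\R\epsilon$ as an ideal of square zero, and $E/\R\epsilon=K$.
A commutative local ring with nilpotent maximal ideal and residue field of characteristic zero contains a subfield that maps isomorphically onto the residue field \cite[Theorem 28.3]{Matsumura}.
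So there is a ring section $s:K\to E$, and we may write $[x]=s(x)+\phi(x)\epsilon$.
Multiplication gives $\phi(xy)=x\phi(y)+y\phi(x)$ and addition gives $\Delta\phi=J$, as claimed.

Because $J\ge0$, the logarithm theorem (Appendix~B) gives $\ell=-c\log+\lambda_D$.
The additive term $D$ drops out of $\Delta\phi$, leaving the Shannon--Fisher family.
This proves Theorem~1. \QED

\subsubsection*{\it Illustration}

For $K=\Q$, the list consists of Shannon's ranking, the R\'enyi rankings of all other real orders, and
\[
 H(\bfm)=\sum_i|m_i|_p^{\,s}\,m_i^{-\gamma}\qquad(p\text{ prime},\ s>0,\ \gamma\ge0).
\]
Take $p=2$ and $\gamma=0$.
A fair coin scores $2^{s+1}$, while $n$ throws of a fair three-sided die score $3^n$.
For large $s$ the coin ranks higher.
This records a true obstruction that no R\'enyi entropy detects: no grouping of those throws produces a fair coin.

For $K=\Q(\theta)$ with $\theta$ transcendental, a distribution is a list of rational functions $p_i(\theta)$.
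An embedding moves $\theta$ to another transcendental value $\theta'$, and the conjugate family includes the divergence sums $\sum|p_i(\theta')|^\alpha p_i(\theta)^{1-\alpha}$ for $\alpha>1$.
The tilted family includes $\sum p_i\exp(b\,p_i'/p_i)$, the moment generating function of the score.
The last family includes the Fisher information $\sum (p_i')^2/p_i$.

\section{Variation}\label{Variation}

The variational requirement of \cite{KS} is that separate constraints on two factors should select their direct product.
For prescribed marginals it can be stated purely in terms of order, as in (b) below.
Cells of probability zero are omitted from a joint distribution.

\medskip\noindent\textbf{Corollary.}
\emph{Let a ranking obey Axioms 0--3.}
\begin{itemize}
\item[(a)] \emph{If some distribution ranks at least as high as every two-atom distribution, the ranking is by R\'enyi entropy of an order $\alpha\ge0$.}
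\item[(b)] \emph{If no joint distribution ranks above the product of its marginals, the ranking is by Shannon entropy or by the number of atoms.}
\item[(c)] \emph{If $(1)\prec(\frac12,\frac12)$ and $(\frac12,\frac18,\frac18,\frac18,\frac18)\sim(\frac14,\frac14,\frac14,\frac14)$, the ranking is Shannon's on all distributions with algebraic probabilities.}
\item[(d)] \emph{For $K=\R$, no countable set of individual comparisons forces Shannon's ranking.}
\end{itemize}
Part (b) is an ordinal counterpart of the theorem of Acz\'el, Forte and Ng \cite{AFN}.

\medskip\noindent\textbf{Proof.}
(a) In the middle three rows, $h$ is positive, multiplicative and now bounded on $K\cap(0,1)$.
By (P) it is $x^\beta$, and $\beta\ge0$.
In the last row, $\Gamma$ is bounded on $K\cap(0,1)$.
For any $x\in K$ and integer $n$, some rational $r$ puts $nx-r$ in that interval.
Since $\Gamma(nx-r)=n^2\Gamma(x)$, we get $\Gamma=0$.

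(b) For $p+q=1$, the $2\times2$ table $(\frac p2,\frac q2,\frac q2,\frac p2)$ has uniform marginals.
By Axioms 1 and 2, $(p,q)\preceq(\frac12,\frac12)$, so (a) applies.
Perturb the product table $(\frac19,\frac29,\frac29,\frac49)$ by $(\epsilon,-\epsilon,-\epsilon,\epsilon)$ with $\epsilon$ rational and of either sign.
The first-order change in $\sum p_i^\alpha$ is $\alpha\,9^{1-\alpha}(1-2^{\alpha-1})^2\epsilon$.
It must vanish, so no order other than 0 or 1 is possible.

(c) In the first four rows, put $t=M(\frac12)$.
The tie reads $t+4t^3=4t^2$, so $t=\frac12$ and $(1)\sim(\frac12,\frac12)$, a contradiction.
Only the last row remains, with $c>0$, and $\Gamma$ vanishes on algebraic numbers.

(d) Countably many comparisons involve a countable subfield, on which some nonzero derivation $d:\R\to\R$ vanishes.
Take $c=1$ and $D=d\circ d$, so that $\Gamma(x)=d(x)^2$.
This ranking agrees with Shannon's on those comparisons.
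It differs from Shannon's because, by the proof of (a), it has no upper bound on two-atom distributions. \QED

\section{Conclusions}

\subsection{Summary}

Combination and the Archimedean axiom make uncertainty a sum over atoms.
The direct product makes the summand multiplicative or logarithmic in type.
Fidelity then leaves the five families of Theorem~1.
Adding the variational requirement leaves only Shannon entropy and counting, with no continuity or differentiability assumed at any stage.

\subsection{Commentary}

Axiom~3 cannot simply be dropped.
Ranking first by the number of atoms and then by $\sum\log m_i$ obeys Axioms 0--2, but violates Axiom~3 and so is not listed.

It can, however, be weakened.
Suppose it holds for just one strict comparison $\bfm\prec\bfm'$.
The elements of $I$ that are infinitesimal relative to $\bfm'-\bfm$ then form the largest proper convex subgroup, which scaling must preserve.
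The quotient is Archimedean and Theorem~1 applies to it.
Such a ranking therefore follows a listed entropy, and differs from it only by breaking ties.
We have not classified the rankings that fail even this weaker condition.

\appendix

\section*{Appendix A: Multiplier Theorem}

\noindent\textbf{Theorem 2.}
\emph{Let $K$ be a subfield of $\R$.
A multiplicative $M:K_+\to(0,\infty)$ obeys}
\begin{equation}\label{eq:quasi}
 M(x+y)\le C_0\max\big(M(x),M(y)\big)\qquad(x,y\in K_+)
\end{equation}
\emph{for some constant $C_0\ge1$ if and only if it has one of these forms:}
\begin{itemize}
\item[(i)] $|x|_v\,x^{-\gamma}$, \emph{with $|\cdot|_v$ a nontrivial ultrametric absolute value and $\gamma\ge0$;}
\item[(ii)] $|\sigma x|^\alpha x^{-\gamma}$, \emph{with $\sigma:K\to\C$ an embedding other than the inclusion, $\alpha>0$ and $\gamma\ge0$;}
\item[(iii)] $x^\beta\exp\lambda_D(x)$, \emph{with $\beta$ real and $D$ a diffusion.}
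\end{itemize}
\emph{Such an $M$ is subadditive if and only if $M(2)\le2$.}

\subsection*{A.1\quad Proof: Existence}

Subadditivity clearly requires $M(2)\le2$.
Suppose conversely that a listed $M$ has $M(2)\le2$.
Multiplying a positive subadditive function by a nonpositive power of $x$ preserves subadditivity.
This settles (i), and (ii) with $\alpha\le1$.

For (ii) with $\alpha>1$, the function $x\,|\sigma x/x|^\alpha$ is subadditive by convexity of $|\cdot|^\alpha$, and the remaining exponent $\alpha-1-\gamma$ is nonpositive.
For (iii), $x\exp\lambda_D(x)$ is subadditive because $x\lambda_D(x)$ is subadditive and $\exp$ is increasing and convex.
The remaining exponent $\beta-1$ is again nonpositive.

For an arbitrary listed $M$, a small positive power $M^\tau$ is also listed and has $M(2)^\tau\le2$.
Hence (\ref{eq:quasi}) holds with $C_0=2^{1/\tau}$.

It remains to show that the list is complete.
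Assume (\ref{eq:quasi}), and call $u_n\in K\cap(1,5)$ a \textbf{\emph{null sequence}} if
\[
 M(u_n)\to0\quad\text{while}\quad M(u_n-1)\ \text{and}\ M(5-u_n)\ \text{stay bounded.}
\]
The proof divides according to whether one exists.

\subsection*{A.2\quad When a Null Sequence Exists}

\subsubsection*{A.2.1\quad\it Subtraction}

For $z\in K$ with $0<z<\frac15$, the identity
\[
 1-z=z(u_n-1)+u_n(\tfrac15-z)+\tfrac15(5-u_n)
\]
has three positive terms.
As $n\to\infty$, $M$ of the middle term tends to zero.
Hence $M(1-z)\le C\max(1,M(z))$ with $C$ independent of $z$.
By scaling,
\begin{equation}\label{eq:sub}
 M(x-y)\le C\max\big(M(x),M(y)\big)\qquad\text{for }0<y<x/5 .
\end{equation}

Write $\lesssim$ for inequality up to a constant that depends only on $M$ and the null sequence, and $\asymp$ when this holds both ways.
Then
\begin{equation}\label{eq:signed}
 M(\pm x_1\pm\dots\pm x_k)\lesssim\max_iM(x_i)
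\end{equation}
whenever $k\le5$, $0<x_i\le500$, and the signed sum is at least $\frac12$.
To see this, collect the positive terms into $X$ and the negative terms into $Y\le2500$, using (\ref{eq:quasi}).
Subtract $Y$ from $X$ in $10^5$ equal portions.
Each portion is less than a fifth of what remains, so (\ref{eq:sub}) applies at every step.

\subsubsection*{A.2.2\quad\it Both Signs}

Put $w_n=4u_n\in(4,20)$, so that $M(w_n)\to0$.
For $z\in K$ with $|z|\le2$, define
\[
 \|z\|=\limsup_{n\to\infty}M(w_n+z).
\]
This is finite, by (\ref{eq:signed}) applied to $w_n+(3+z)-3$.
Provided all arguments of $\|\cdot\|$ lie in $[-2,2]$, we have the following estimates.
Each comes from applying (\ref{eq:signed}) to the expressions beside it, with $w=w_n$ and $n\to\infty$.
\begin{align}
 \|z\|&\asymp M(z)\quad(\tfrac12\le z\le2) && w+z,\quad\text{and}\quad z=(w+z)-w \label{n1}\\
 \|-z\|&\lesssim\|z\| && w-z=2w-(w+z) \label{n2}\\
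 \|z+z'\|&\lesssim\max(\|z\|,\|z'\|) && w+z+z'=(w+z)+(w+z')-w \label{n3}\\
 \|zz'\|&\lesssim\|z\|\,\|z'\| && w+zz'=(w+z)(w+z')-w(w+z) \notag\\
 & && \qquad\qquad\quad -w(w+z')+w^2+w \label{n4}
\end{align}
Every term with a factor $w$ has $M$ tending to zero, and disappears in the limit.

\subsubsection*{A.2.3\quad\it The Absolute Value}

For $|z|\le1$, the limit $\rho(z)=\lim\|z^n\|^{1/n}$ exists by (\ref{n4}) and Fekete's lemma.
It has $\rho(0)=0$, $\rho(1)=1$ and $\rho(-z)=\rho(z)$.

Let $|z|+|z'|\le1$.
Expand $(z+z')^n$ into $2^n$ monomials and add them pairwise in $n$ rounds.
All partial sums lie in $[-1,1]$, so (\ref{n3}) and (\ref{n4}) give $\|(z+z')^n\|\le C^{n+1}\max_k\|z^k\|\,\|(z')^{n-k}\|$.
Taking $n$th roots,
\begin{equation}\label{eq:rho}
 \rho(z+z')\le C\max\big(\rho(z),\rho(z')\big).
\end{equation}
The case $z=z'=\frac12$ shows that $\rho(\frac12)>0$.
Define $\gamma$ by $\rho(\frac12)=M(\frac12)\,2^{-\gamma}$.

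For $0<z<1$, write $z^n=2^{-k}r$ with $1\le r<2$.
Applying (\ref{n1}) and (\ref{n4}) to both $r$ and $1/r$ gives
\[
 \|z^n\|\asymp\|2^{-k}\|\,M(r)=\|2^{-k}\|\,M(2)^kM(z)^n .
\]
Since $k/n\to\log_2(1/z)$, taking $n$th roots gives $\rho(z)=M(z)z^\gamma$.

Thus $N(z)=M(|z|)\,|z|^\gamma$, with $N(0)=0$, is multiplicative on $K$ and agrees with $\rho$ on $[-1,1]$.
By scaling, it obeys (\ref{eq:rho}) for all arguments.
By Artin's lemma and Ostrowski's theorem, $N$ is either an ultrametric absolute value or $|\sigma z|^\alpha$ with $\alpha>0$.
Because $N(u_n)\to0$ with $1<u_n<5$, the underlying absolute value is nontrivial and is not equivalent to the usual one.

Finally, suppose $\gamma<0$ and take any $b\in K$.
Weak approximation provides positive $z_j$ with $z_j\to0$ in the usual sense and $N(z_j-b)\to0$.
Then $M(z_j)\to0$ and $M(1+z_j)\to N(1+b)$, so (\ref{eq:quasi}) gives $N(1+b)\le C_0$.
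But a nontrivial absolute value is unbounded.
Hence $\gamma\ge0$, and $M$ has form (i) or (ii).

\subsection*{A.3\quad When No Null Sequence Exists}

For each $B$ there is now a constant $T(B)$ such that, whenever $x$, $y$, $2x-y$ and $5y-2x$ all lie in $K_+$,
\begin{equation}\label{eq:dagger}
 \max\big(M(2x-y),M(5y-2x)\big)\le B\,M(y)\quad\Longrightarrow\quad M(y)\le T(B)\,M(x).
\end{equation}
Otherwise the ratios $u=2x/y$ would provide a null sequence.

\subsubsection*{A.3.1\quad\it Rational Arguments}

Let $X$ be a positive integer, and let $y$ maximize $M$ among the integers in $[X,2X]$.
Every integer $n$ in $[X/2,6X]$ either has $2n\in[X,2X]$ or is a sum of at most six integers from $[X,2X]$.
So $M(n)\le B\,M(y)$ for all such $n$, with $B$ independent of $X$.

Let $r=a/b\in[1,2]$ be a ratio of positive integers.
Take $X\ge a$, and choose a multiple $x$ of $a$ in $[y,2y]$.
The integers $2x-y$, $5y-2x$ and $x/r$ all lie in $[X/2,6X]$.
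By (\ref{eq:dagger}),
\[
 M(y)\le T(B)\,M(r)\,M(x/r)\le B\,T(B)\,M(r)\,M(y).
\]
So $M$ is bounded away from zero on $\Q\cap[1,2]$, and by (P) it is a power $x^\beta$ on $\Q_+$.
On all of $K_+$ we may therefore write
\[
 M(x)=x^\beta\exp\lambda(x)
\]
with $\lambda$ logarithmic and zero on $\Q_+$.

We shall prove that, for $p,q\in K_+$ with $p+q=1$,
\begin{equation}\label{eq:mu}
 \mu:=p\lambda(p)+q\lambda(q)\ge0 .
\end{equation}
With $p=x/(x+y)$, this says that $x\lambda(x)$ is subadditive.
Appendix~B then gives $\lambda=\lambda_D$, which is form (iii).

\subsubsection*{A.3.2\quad\it Repetition}

Fix $p$ and $0<\eta<\min(p,q)$, and let $n$ be large.
Put $z_k=\binom nkp^kq^{n-k}$.
Let $x$ be the sum of the $z_k$ with $|k-np|\le\eta n$, and let $z=1-x$ be the sum of the rest.
Hoeffding's inequality gives $z\le2e^{-2\eta^2n}$.

For the terms of $x$, the standard binomial estimate gives $(n+1)^{-1}e^{-n\eta^2/(pq)}\le z_k\le1$.
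Since $\lambda$ vanishes on binomial coefficients,
\[
 \log M(z_k)=\beta\log z_k+k\lambda(p)+(n-k)\lambda(q)\le n\mu+O(\eta n+\log n).
\]
Adding at most $n+1$ terms pairwise with (\ref{eq:quasi}) costs a factor of at most $C_0^{\lceil\log_2(n+1)\rceil}$.
Therefore
\begin{equation}\label{eq:upper}
 \log M(x)\le n\mu+O(\eta n+\log n),
\end{equation}
where the implied constant depends only on $M$ and $p$.
We now bound $M(x)$ from below.

\subsubsection*{A.3.3\quad\it Perturbation}

Choose rationals $0<a<p<b<1$ so close to $p$ that $b/p$ and $(1-a)/q$ are at most $e^{\eta^2}$.
Put $P=(p-a)/(b-a)$ and $Q=1-P$.
These lie in $K_+$, and
\[
 p=bP+aQ,\qquad q=(1-b)P+(1-a)Q .
\]
When $p^kq^{n-k}$ is expanded using these formulas, the coefficient of $P^jQ^{n-j}$ is a sum of $\binom nj$ positive rationals, each at most $b^k(1-a)^{n-k}$.
Summing over the terms of $z$ gives
\[
 z=\sum_{j=0}^n t_j\binom njP^jQ^{n-j},\qquad t_j\in\Q,\qquad 0\le t_j\le e^{\eta^2n}z\le2e^{-\eta^2n}.
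\]
Put $S_n=\frac14e^{\eta^2n}$.
For rational $s$ of either sign with $|s|\le S_n$,
\[
 1+sz=\sum_{j=0}^n(1+st_j)\binom njP^jQ^{n-j},
\]
and every $1+st_j$ is a rational number in $[\frac12,\frac32]$.
The terms are thus positive, and $M$ is a power on their rational factors.
Consequently
\begin{equation}\label{eq:growth}
 1+sz>0\quad\text{and}\quad M(1+sz)\le e^{Cn}\qquad(s\in\Q,\ |s|\le S_n),
\end{equation}
where $C$ may depend on $\eta$ but not on $n$ or $s$.

\subsubsection*{A.3.4\quad\it End of Proof}

Let $g(S)$ be the supremum of $M(1+sz)$ over rational $|s|\le S$.
Taking $s=0$ and using (\ref{eq:growth}), we have $1\le g(S)\le e^{Cn}$ for $S\le S_n$.
Starting from 1, the value of $S$ can be tripled $\lfloor\log_3S_n\rfloor$ times within this range, and that number grows linearly in $n$.
So for some $S\ge1$ with $3S\le S_n$,
\[
 g(3S)\le B\,g(S),
\]
with $B$ independent of $n$.

Choose $y=1+sz$ with $|s|\le S$ and $M(y)\ge\frac12g(S)\ge\frac12$.
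Since $x=1-z$,
\[
 2x-y=1-(2+s)z,\qquad 5y-2x=3\Big(1+\frac{5s+2}{3}\,z\Big).
\]
Both $|2+s|$ and $|5s+2|/3$ are at most $3S$.
So both numbers are positive, and their $M$ values are at most $B'M(y)$, where $B'=2B\max(1,M(3))$.
Now (\ref{eq:dagger}) gives
\[
 M(x)\ge\frac1{2\,T(B')}
\]
for all large $n$.
Comparing with (\ref{eq:upper}), dividing by $n$ and letting $n\to\infty$ gives $\mu\ge-O(\eta)$.
Letting $\eta\to0$ proves (\ref{eq:mu}), and with it the theorem. \QED

\section*{Appendix B: Logarithm Theorem}

\noindent\textbf{Theorem 3.}
\emph{Let $K$ be a subfield of $\R$ and $\ell:K_+\to\R$ be logarithmic.
Then $x\ell(x)$ is subadditive if and only if $\ell=-c\log+\lambda_D$ for some $c\ge0$ and some diffusion $D$.}

\subsection*{B.1\quad Proof: Removing the Shannon Term}

The stated functions are solutions, by Section~2.1 and the subadditivity of $-x\log x$.
We show that there are no others, making no use of Appendix~A.
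The two facts in this first subsection are those of \cite{DK} and \cite{DM}.

Subadditivity gives $(n+1)\ell(n+1)\le n\ell(n)$, so $-n\ell(n)$ is nonnegative and nondecreasing on the positive integers.
For integers $a,b\ge2$, choose $j,k\to\infty$ with $b^j\ge a^k$ and $b^j/a^k\to1$.
Then $-a^kk\,\ell(a)\le-b^jj\,\ell(b)$, so $-\ell(a)/\log a\le-\ell(b)/\log b$.
By symmetry this ratio is a constant $c\ge0$.
Thus $\lambda=\ell+c\log$ vanishes on $\Q_+$.

Let $p+q=1$ and $z_k=\binom nkp^kq^{n-k}$.
Subadditivity gives $\sum z_k\ell(z_k)\ge0$, so
\[
 n\big(p\lambda(p)+q\lambda(q)\big)=\sum_kz_k\lambda(z_k)\ge c\sum_kz_k\log z_k\ge-c\log(n+1).
\]
Letting $n\to\infty$ shows that $\phi(x)=x\lambda(x)$ is itself subadditive.

\subsection*{B.2\quad Real Coefficients}

The function $\phi$ is also homogeneous under $\Q_+$, so it is convex for rational weights.
Let $A=K\otimes_\Q\R$, with the homomorphism $\pi(x\otimes r)=xr$.
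For a nonzero finite-dimensional rational subspace $V\subset K$, the positive elements of $V$ are the rational points of the open half-space $\pi>0$ in $V\otimes\R$.

A function that is convex on those points is bounded above on each small rational cube by its values at the vertices, and bounded below by reflection in the centre.
It is therefore locally Lipschitz, and has a unique continuous convex extension to the half-space.
These extensions are compatible as $V$ varies.
So $\lambda=\phi/\pi$ is defined on $A_+=\{\pi>0\}$.
By passage to the limit it remains logarithmic, and it vanishes on the positive real scalars $1\otimes r$.

Localize $A$ at $\ker\pi$, and let $\mm$ be the maximal ideal of the resulting real algebra.
Extend $\lambda$ by $\lambda(a/s)=\lambda(a)-\lambda(s)$ for $a,s\in A_+$.
This is well defined because $\lambda$ is logarithmic.
Any finite set of fractions has a common denominator, so
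\[
 F(a)=\lambda(1+a)
\]
is a finite convex function on the whole real vector space $\mm$.
It satisfies $F(a+b+ab)=F(a)+F(b)$.

\subsection*{B.3\quad Derivatives}

The directional derivative $L(b)=\lim_{t\downarrow0}F(tb)/t$ is sublinear.
Since $F(tb)+F(-tb)=F(-t^2b^2)=O(t^2)$, it is also odd, and therefore linear.
From $F(a+tb)=F(a)+F(tb/(1+a))$, the derivative of $F$ at $a$ in direction $b$ is
\begin{equation}\label{eq:deriv}
 L\Big(\frac b{1+a}\Big).
\end{equation}
A convex function on a finite-dimensional space with linear directional derivatives everywhere is continuously differentiable \cite[Theorems 25.2 and 25.5]{Rock}.
So (\ref{eq:deriv}) is jointly continuous as $a$ and $b$ range over any finite-dimensional subspace of $\mm$.

Convexity along the line through $b$ gives, for $t>0$,
\[
 0\le L\Big(\frac b{1+tb}\Big)-L(b)=-t\,L\Big(\frac{b^2}{1+tb}\Big).
\]
Dividing by $t$ and letting $t\to0$, we obtain
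\begin{equation}\label{eq:neg}
 L(b^2)\le0\qquad(b\in\mm).
\end{equation}

\subsection*{B.4\quad Termination at Second Order}

Extend $L$ complex-linearly and fix $a\in\mm$.
For $z\in\C$ put
\[
 r_z=\frac a{1+za}=\frac{a(1+\bar za)}{1+(z+\bar z)a+|z|^2a^2},\qquad f(z)=L(r_z).
\]
Then $f(z)-f(w)=-(z-w)L(r_zr_w)$.
The last factor is continuous in $(z,w)$, by the continuity of (\ref{eq:deriv}) on polynomials in $a$ of bounded degree with no constant term.
Hence $f$ is entire, and its Taylor coefficients $f_n$ are real.

Taking $w=\bar z$ makes $r_zr_w$ a sum of two squares from $\mm$.
So (\ref{eq:neg}) gives $\operatorname{Im}f(z)\cdot\operatorname{Im}z\ge0$.
The classical estimate for typically real functions, based on $|\sin n\vartheta|\le n|\sin\vartheta|$, now gives
\[
 |f_n|R^n=\frac1\pi\Big|\int_0^{2\pi}\operatorname{Im}f(Re^{i\vartheta})\sin n\vartheta\,d\vartheta\Big|\le nf_1R
\]
for every radius $R$.
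Thus $f_2=0$.
But $r_z=a-za^2+z^2a^3/(1+za)$, so $f_2=L(a^3)$.
Polarization shows that $L$ vanishes on $\mm^3$.

By (\ref{eq:deriv}), $\frac d{dt}F(ta)=L(a)-tL(a^2)$, and therefore
\begin{equation}
 F(a)=L(a)-\tfrac12L(a^2).
\end{equation}

For $x\in K$, let $\delta x=x\otimes1-1\otimes x\in\mm$.
This is additive in $x$, and $\delta(xy)=x\,\delta y+y\,\delta x+\delta x\,\delta y$, where the coefficients $x$ and $y$ act as real scalars.
Put $D(x)=-L(\delta x)$, so that $\Gamma(x,y)=-\frac12L(\delta x\,\delta y)$.
Then $\Gamma$ is a derivation in each argument because $L(\mm^3)=0$, and $\Gamma(x)\ge0$ by (\ref{eq:neg}).
So $D$ is a diffusion.
Finally, $x\otimes1=(1\otimes x)(1+\delta x/x)$ gives
\[
 \lambda(x)=F(\delta x/x)=\frac{\Gamma(x)}{x^2}-\frac{D(x)}x=\lambda_D(x).
\]
\QED

\end{document}
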